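# UNIQUENESS AND NONUNIQUENESS FOR AN L¹ CONTROL PROBLEM WITH NONNEGATIVE DISTRIBUTED IMPULSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a body $\Omega\subset\mathbf R^N$ be heated at the points $x_1,\dots,x_n$, so that its temperature satisfies

$$(1.1)\qquad\begin{cases}y_t-\Delta y=\sum_{i=1}^n u_i(t)\otimes\delta_{x_i}&\text{in }Q=(0,T)\times\Omega,\\ y=0&\text{on }(0,T)\times\partial\Omega,\\ y(0,x)=y_0(x)&\text{in }\Omega.\end{cases}$$

Denote the solution by $y^u$. Aniţa and Moroşanu [2] studied the problem

(P) Minimize
$$I(u)=\int_Q|y^u-\tilde y|\,dx\,dt$$
over $U=\{u\in(L^\infty(0,T))^n;\ L_{1i}\le u_i\le L_{2i}\text{ a.e.}\}$,

and its approximations $(P_k)$, in which the Dirac masses are mollified. They state that (P) has only one solution for every $\tilde y\in L^1(Q)$, and their proof that the approximating controls converge appeals to strict convexity of $I$. But the $L^1$ norm is not strictly convex, and there is no control cost. This raises the question: *which property of the target makes the optimal impulses unique?*

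For $N\ge2$, nonnegative impulses and bounded targets, we show that only jumps of the target can destroy uniqueness. They can destroy it almost completely. If $y_0$ is bounded and nonnegative, then for each $\delta\in(0,T)$ there is a target $M\chi_A$, with $A$ of finite perimeter, for which the cost does not depend on the control used before time $T-\delta$. Under these assumptions, therefore, *(P) has a unique solution for every bounded target in $W^{\sigma,q}(Q)$ if and only if $\sigma q\ge1$* (here $0<\sigma\le1$ and $1\le q<\infty$).

Section 2 proves the uniqueness theorem. Section 3 constructs the exceptional targets and shows that the optimal controls of $(P_k)$ may then diverge. Section 4 proves uniqueness for $C^1$ targets in the one-dimensional configuration used in the numerical tests of [2]. Impulses of both signs and the general one-dimensional case are not settled here.

For the maximum principle for (P) see [1], [2]. In later work with $L^1$ tracking terms, such as [3] and [8], uniqueness comes from a strictly convex control cost. Our result is an analogue of Jackson's theorem that a continuous function has only one best $L^1$ approximation by polynomials of a given degree; see [10] for the finite-dimensional theory. The closest work known to us is that of Khavinson, McCarthy and Shapiro [9] on analytic and harmonic approximation in the disc. It contains uniqueness of the analytic approximant for continuous and for $W^{1,1}$ functions, and nonuniqueness for a characteristic function. From the proof of their Theorem 3.6 we take the idea of applying the maximum principle where the residual has one sign. In our problem that set may reach the sources, and when it is empty a separate argument in time is needed. We know of no earlier proof of uniqueness for (P) for general continuous targets.

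**2. Uniqueness of the optimal impulses.** In what follows $\Omega$ is a bounded connected open set with $C^\infty$ boundary, the points $x_i\in\Omega$ are distinct, $L_{1i}<L_{2i}$, $y_0\in L^1(\Omega)$ and $\tilde y\in L^1(Q)$. We put $\Omega'=\Omega\setminus\{x_1,\dots,x_n\}$ and $Q'=(0,T)\times\Omega'$. We fix a smooth function $\theta:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $S(t)$ be the Dirichlet heat semigroup and $G$ its kernel, which is nonnegative and bounded by the Gaussian kernel. Then

$$y^u(t)=S(t)y_0+(Hu)(t),\qquad (Hu)(t,x)=\sum_{i=1}^n\int_0^tG(t-\tau,x,x_i)u_i(\tau)\,d\tau .$$

For bounded $u$, the function $Hu$ belongs to $C([0,T];L^1(\Omega))$ and is continuous on $\overline Q$ away from the lines $x=x_i$. In $Q'$ it solves the heat equation, so it is smooth there and real analytic in $x$.

For $s\in L^\infty(Q)$ let $p$ be the solution of

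$$(2.1)\qquad p_t+\Delta p=s\ \text{ in }Q,\qquad p=0\ \text{ on }(0,T)\times\partial\Omega,\qquad p(T)=0 .$$

The map $s\mapsto p$ is bounded into $W_q=W^{1,q}(0,T;L^q(\Omega))\cap L^q(0,T;W^{2,q}(\Omega))$ for $1<q<\infty$, hence compact into $C(\overline Q)$. Moreover,

$$(2.2)\qquad\int_Qs\,Hu\,dx\,dt=-\sum_{i=1}^n\int_0^Tu_i(t)p(t,x_i)\,dt .$$

It follows that $I$ is weak star continuous on $U$, so (P) has a solution. We use the following optimality condition ([2], Theorem 2.2). If $u$ is optimal, there is $s$ with $|s|\le1$ and $s=\operatorname{sgn}(y^u-\tilde y)$ a.e. on $\{y^u\ne\tilde y\}$ such that, for a.e. $t$,

$$(2.3)\qquad u_i(t)=L_{1i}\ \text{ if }p(t,x_i)<0,\qquad u_i(t)=L_{2i}\ \text{ if }p(t,x_i)>0 .$$

This is a consequence of (2.2) and the sum and chain rules for subdifferentials. It does not depend on uniqueness.

**Definition.** *A function $f\in L^1(Q)$ has no jumps if, for every compact $K\subset Q$ and every $a>0$, the function*
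$$m(\xi)=\operatorname{meas}\{z\in K;\ |f(z+\xi)-f(z)|>a\},\qquad\xi\in\mathbf R^{N+1}\text{ small},$$
*satisfies*

$$(2.4)\qquad\int_{|\xi|<\rho}m(\xi)\,d\xi=o(\rho^{N+2})\quad\text{as }\rho\to0 .$$

**Remark.** The following functions have no jumps.

i) Continuous functions, since $m(\xi)=0$ for small $\xi$.

ii) Functions in $W^{1,1}(Q)$. Such a function is the sum of a smooth one and one of $W^{1,1}$ norm at most $\varepsilon$. Hence $m(\xi)\le2\varepsilon|\xi|/a$ for small $\xi$.

iii) Functions in $W^{\sigma,q}(Q)$ with $0<\sigma<1$ and $\sigma q\ge1$. By Chebyshev's inequality $m(\xi)|\xi|^{-N-1-\sigma q}$ is integrable near $0$. So is $m(\xi)|\xi|^{-N-2}$, and (2.4) follows.

Set $\gamma(\rho)=\rho^2$ if $N\ge3$ and $\gamma(\rho)=\rho^2|\log\rho|$ if $N=2$.

**Theorem 2.1.** *Let $N\ge2$ and $L_{1i}\ge0$ for all $i$. Assume that $\tilde y$ has no jumps and that*

$$(2.5)\qquad\int_0^T\!\!\int_{B(x_i,\rho)}\tilde y^+\,dx\,dt=o(\gamma(\rho))\quad\text{as }\rho\to0,\qquad i=1,\dots,n .$$

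*Then (P) has exactly one optimal control.*

Condition (2.5) says that the positive part of the target is less singular at $x_i$ than the temperature of a point source. It holds whenever $\tilde y$ is bounded above near the sources. In particular the theorem applies to every $\tilde y\in C(\overline Q)$.

**Proof.** Write two optimal controls as $u+v$ and $u-v$. By convexity $u$ is optimal too. Let $s$ and $p$ correspond to $u$, and put
$$r=y^u-\tilde y,\qquad h=Hv .$$
The functions $|r+h|+|r-h|=2\max(|r|,|h|)$ and $2|r|$ have the same integral. Therefore

$$(2.6)\qquad|h|\le|r|\quad\text{a.e. in }Q .$$

Where $v_i\neq0$ we have $L_{1i}<u_i<L_{2i}$, so (2.3) gives

$$(2.7)\qquad v_i(t)\,p(t,x_i)=0\quad\text{a.e. in }(0,T).$$

**Lemma 2.1.** *The set $Q'\cap\{h\ne0\}$ is the union of two disjoint open sets $D_+$ and $D_-$ such that $\pm r>0$ a.e. in $D_\pm$.*

**Proof.** Let $K$ be a closed ball in $Q'\cap\{h\neq0\}$ and let $a=\min_K|h|$. By (2.6), $|r|\ge a$ a.e. in $K$. Since $y^u$ is uniformly continuous on $K$, the following holds for small $\xi$ and a.e. $z$ with $z,z+\xi\in K$: if $r(z)$ and $r(z+\xi)$ have opposite signs, then $|\tilde y(z+\xi)-\tilde y(z)|>a$.

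Let $\chi$ be the characteristic function of $\{r<0\}$ and let $\varphi_\rho$ be a standard mollifier in $\mathbf R^{N+1}$. We have
$$\nabla(\chi*\varphi_\rho)(z)=\int(\chi(z-\xi)-\chi(z))\nabla\varphi_\rho(\xi)\,d\xi .$$
On any smaller concentric ball, the $L^1$ norm of this function is at most $C\rho^{-N-2}\int_{|\xi|<\rho}m(\xi)d\xi$, which tends to $0$. Thus $\chi$ is a.e. constant in $K$, and hence in each component of $Q'\cap\{h\ne0\}$. ∎

**Lemma 2.2.** *The set $D_-$ is empty.*

**Proof.** Put $g=|h|\chi_{D_-}$. We first show that $g$ is small near the sources. Since $u_i\pm v_i\ge0$, we have $|h|\le Hu$. Almost everywhere in $D_-$ we have $Hu<\tilde y-S(t)y_0$. Hence
$$g\le\tilde y^++S(t)|y_0| .$$
The Gaussian bound shows that
$$k_\rho(x')=\int_0^T\!\!\int_{B(x_i,\rho)}G(t,x,x')\,dx\,dt$$
is at most $C\gamma(\rho)$, uniformly in $x'$, and is $O(\rho^N)=o(\gamma(\rho))$ for each $x'\ne x_i$. By dominated convergence, $\int_\Omega k_\rho|y_0|\,dx'=o(\gamma(\rho))$. Together with (2.5) this gives

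$$(2.8)\qquad\int_0^T\!\!\int_{B(x_i,\rho)}g\,dx\,dt=o(\gamma(\rho)).$$

Let $F_\varepsilon$ be a smooth convex function which vanishes on $[-\varepsilon,\varepsilon]$ and satisfies $|\lambda|-2\varepsilon\le F_\varepsilon(\lambda)\le|\lambda|$. Near each point of $Q'$, the function $g_\varepsilon=F_\varepsilon(h)\chi_{D_-}$ coincides either with $F_\varepsilon(h)$ or with $0$. So it is smooth, and $(g_\varepsilon)_t-\Delta g_\varepsilon\le0$ in $Q'$.

Let $\zeta\in C^\infty(\overline\Omega)$ be nonnegative and vanish near the points $x_i$. On $[0,T)\times\operatorname{supp}\zeta$, the function $g_\varepsilon$ vanishes near $t=0$ and near $\partial\Omega$. We multiply the inequality by $\zeta$, integrate by parts and let $\varepsilon\to0$. This yields

$$(2.9)\qquad\int_\Omega g(t,x)\zeta(x)\,dx\le\int_Qg\,|\Delta\zeta|\,dx\,d\tau,\qquad0<t<T .$$

Take $\zeta=1$ outside the balls $B(x_i,\rho)$. Inside them take
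$$\zeta=\theta\Big(\frac{\rho}{|x-x_i|}\Big)\ \text{ if }N\ge3,\qquad\zeta=\theta\Big(\frac{\log|x-x_i|}{\log\rho}\Big)\ \text{ if }N=2 .$$
If $N\ge3$, then $|\Delta\zeta|\le C\rho^{-2}$, and the right side of (2.9) tends to $0$ with $\rho$ by (2.8).

If $N=2$, then $\Delta\zeta$ is supported in the sets $\rho^2\le|x-x_i|\le\rho$, where $|\Delta\zeta|\le C|x-x_i|^{-2}|\log\rho|^{-2}$. These sets are covered by $O(|\log\rho|)$ dyadic annuli. By (2.8) each annulus contributes $o(1/|\log\rho|)$, uniformly. So the right side again tends to $0$.

By Fatou's lemma $g=0$. Since $g>0$ on the open set $D_-$, that set is empty. ∎

The next lemma holds in every dimension and for all bounds $L_{1i},L_{2i}$.

**Lemma 2.3.** i) *Let $J\subset(0,T)$ be open. If $s=1$ a.e. in $J\times\Omega$, or $s=-1$ a.e. there, then $v=0$ a.e. in $J$.*

ii) *Suppose that for each $t$ the function $h(t)$ either vanishes identically or is nonzero a.e. If $h(t_0)=0$ and one of the sets $D_\pm$ does not meet $(t_0,t_1)\times\Omega$, then $h(t)=0$ for $t_0<t<t_1$.*

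**Proof.** i) We may assume that $s=1$. Let $\psi>0$ solve $-\Delta\psi=1$ in $\Omega$, $\psi=0$ on $\partial\Omega$. On a component $(t',t'')$ of $J$ we have
$$p(t,x_i)=-\psi(x_i)+\big[S(t''-t)(p(t'')+\psi)\big](x_i).$$
The right side is real analytic on the whole half-line $t<t''$. It tends to $-\psi(x_i)\ne0$ as $t\to-\infty$, so its zeros are isolated. Now apply (2.7).

ii) The set $J=\{t\in(t_0,t_1);\ h(t)\not\equiv0\}$ is open and satisfies the hypothesis of i). Hence $v=0$ a.e. in $J$. On a component of $J$, the function $h$ then solves the homogeneous heat equation and vanishes at the left endpoint. So it vanishes throughout the component, which means that $J$ is empty. ∎

We return to the proof of Theorem 2.1. Since $N\ge2$, the set $\Omega'$ is connected. The analytic function $h(t)$ therefore either vanishes identically or is nonzero a.e. Lemma 2.2 and Lemma 2.3 ii), with $t_0=0$ and $t_1=T$, give $h=0$. Then $\sum_i v_i\otimes\delta_{x_i}=h_t-\Delta h=0$, so $v=0$. ∎

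**3. Targets with jumps. Approximating problems.** As in [2], let $\eta_k\ge0$ be continuous functions with compact support in $B(0,1/k)$ and integral $1$. Problem $(P_k)$ is obtained from (P) by replacing $\delta_{x_i}$ with $\eta_k(\cdot-x_i)$. We denote its state by $y_k^u$ and its cost by $I_k$.

**Theorem 3.1.** *Let $N\ge1$, $L_{1i}\ge0$ for all $i$, $0\le y_0\in L^\infty(\Omega)$ and $0<\delta<T$. There are $M>0$ and a set $A\subset Q$ of finite perimeter such that, for $\tilde y=M\chi_A$:*

i) *On $U$, the cost $I(u)$ depends only on the restriction of $u$ to $(T-\delta,T)$. Thus an optimal control remains optimal after any admissible change on $(0,T-\delta)$.*

ii) *For a suitable sequence $\{\eta_k\}$, no sequence of optimal controls $u_k^*$ of $(P_k)$ is weak star convergent.*

**Proof.** We look for an adjoint state which vanishes at the sources up to time $T-\delta$, although its right side takes only the values $\pm1$. Fix a unit vector $\nu\in\mathbf R^N$.

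**Lemma 3.1.** *There are $\rho>0$ and $s\in BV(Q)$, with $|s|=1$ a.e. and $s=1$ on each cylinder $(0,T)\times B(x_i,\rho/2)\subset Q$, such that the solution of (2.1) satisfies*

$$(3.1)\qquad p(t,x)=\frac{|x-x_i|^2}{2N}+\rho\,\nu\cdot(x-x_i)\quad\text{for }t\le T-\delta,\ |x-x_i|<\rho/2 .$$

**Proof.** We work in the variable $\tau=T-t$, in which (2.1) reads $\Delta p-p_\tau=s$, $p(0)=0$. All problems below have zero Dirichlet data. We first obtain (3.1) with $|s|\le1$, then approximate $s$ by a function with values $\pm1$, and finally absorb the error in two layers around each source.

*Step 1. A solution with $|s|\le1$.* Put $\kappa=2^{1/N}$. Let $\Psi_0$ be the radial $C^{1,1}$ function which equals $|X|^2/(2N)$ for $|X|\le1$, satisfies $\Delta\Psi_0=-1$ for $1<|X|<\kappa$, and is constant for $|X|\ge\kappa$. It exists because the ball and the annulus have equal volumes. Set
$$\Psi(X)=(\Psi_0(X)+\nu\cdot X)\,\theta(|X|/R),\qquad E(x)=\rho^2\sum_{i=1}^n\Psi\Big(\frac{x-x_i}\rho\Big).$$
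For $|X|\ge R$ we have $\Delta\Psi=O(1/R)$. We fix $R\ge4$ such that $|\Delta\Psi|\le1$ a.e.

Choose a ball $\omega$ with closure in $\Omega'$. We use null controllability of the heat equation with bounded controls (see [7]). There is a constant $C=C(\Omega,\omega,\delta)$ such that, for every $Z_0\in L^2(\Omega)$, some $c$ vanishing outside $(0,\delta)\times\omega$, with $\|c\|_\infty\le C\|Z_0\|_{L^2}$, steers the solution of
$$Z_\tau-\Delta Z=c,\qquad Z(0)=Z_0$$
to $Z(\delta)=0$.

Apply this with $Z_0=E$. Fix $\rho$ so small that $\|c\|_\infty\le1$ and the balls $B(x_i,2R\rho)$ are disjoint and compactly contained in $\Omega\setminus\overline\omega$. Put
$$p_0=E-Z,\qquad s_0=\Delta p_0-(p_0)_\tau=\Delta E+c .$$
Then $p_0(0)=0$, $|s_0|\le1$, and $p_0=E$ for $\tau\ge\delta$, so $p_0$ satisfies (3.1). The function $s_0$ equals $1$ for $|x-x_i|<\rho$, equals $-1$ for $\rho<|x-x_i|<\kappa\rho$, and equals $0$ for $\kappa\rho<|x-x_i|<4\rho$.

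*Step 2. Approximation.* Put
$$d=\min\{\rho/4,\ (\kappa-1)\rho/2\},\qquad\varepsilon=d^2/(2N).$$
Let $s_1=s_0$ on the cylinders $(0,T)\times B(x_i,\kappa\rho)$. Elsewhere let $s_1=2\chi_F-1$, where $F$ is a finite union of boxes in $\mathbf R^{N+1}$. Then $|s_1|=1$ a.e. and $s_1\in BV(Q)$.

Functions of the form $2\chi_F-1$ are weak star dense in the unit ball of $L^\infty(Q)$, and the solution operator is compact into $C(\overline Q)$. So we can choose $F$ such that, with $f=s_0-s_1$, the solution of
$$(w_1)_\tau-\Delta w_1=f,\qquad w_1(0)=0$$
satisfies $|w_1|\le\varepsilon$. Note that $f=0$ for $|x-x_i|<\kappa\rho$.

*Step 3. Absorption of the error.* Define
$$\Lambda_1=\bigcup_i\{\rho/2<|x-x_i|<\rho\},\qquad\Lambda_2=\bigcup_i\{\rho<|x-x_i|<\kappa\rho\},$$
$$\beta(x,w)=2\chi_{\Lambda_2}(x)\chi_{\{w>0\}}-2\chi_{\Lambda_1}(x)\chi_{\{w<0\}} .$$
The function $\beta$ is nondecreasing in $w$, and $\beta(x,0)=0$. We claim that the problem

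$$(3.2)\qquad w_\tau-\Delta w+\beta(x,w)=f\ \text{ a.e.},\qquad w(0)=0$$

has a solution in $W_q$, $q>N+2$. Replace $\chi_{\{\pm w>0\}}$ by $\min(1,jw^\pm)$. The resulting Lipschitz problems have solutions which are bounded in $W_q$, uniformly in $j$. A subsequence converges weakly in $W_q$ and uniformly to some $w$. This limit satisfies the equation a.e. where $w\ne0$ or $x\notin\Lambda_1\cup\Lambda_2$. On the remaining set we have $f=0$ and $w=0$, hence $w_\tau=\Delta w=0$ a.e. So the equation holds there too.

On the open set $\{w>w_1+\varepsilon\}$ we have $w>0$, so $w-w_1$ is a subsolution of the heat equation there. By the maximum principle this set is empty. The same is true of $\{w<w_1-\varepsilon\}$. Thus $|w|\le2\varepsilon=d^2/N$.

We now use quadratic barriers, as is customary for variational inequalities (cf. [5]). Let $|\bar x-x_i|=(1+\kappa)\rho/2$, so that $B(\bar x,d)\subset\Lambda_2$, and put $b(x)=|x-\bar x|^2/N$. Then $w\le b$ on the parabolic boundary of $(0,T)\times B(\bar x,d)$. At points of this cylinder where $w>b$,
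$$w_\tau-\Delta w=-2=b_\tau-\Delta b .$$
Hence $w\le b$ in the cylinder, and $w(\tau,\bar x)\le0$. Thus $w\le0$ on the sphere $|x-x_i|=(1+\kappa)\rho/2$. Inside this sphere $w$ is a subsolution wherever it is positive, so $w\le0$ there.

The same argument for $-w$, with $|\bar x-x_i|=3\rho/4$ and $B(\bar x,d)\subset\Lambda_1$, gives $w\ge0$ in $B(x_i,3\rho/4)$. Therefore $w=0$ in $(0,T)\times B(x_i,3\rho/4)$.

The function $p=p_0+w$ now satisfies (3.1), and
$$\Delta p-p_\tau=s,\qquad\text{where }s=s_1+\beta(x,w).$$
Since $s_1=1$ on $\Lambda_1$ and $s_1=-1$ on $\Lambda_2$, we have $|s|=1$ a.e. Also $s=1$ for $|x-x_i|<\rho/2$.

*Step 4. Bounded variation.* It remains to prove that $\beta(x,w)\in BV(Q)$; for estimates of this type see [6]. Extend $w$ and $f$ by zero to $\tau<0$, which preserves the equation in (3.2). For small $\xi=(\xi_0,\xi')$ with $\xi_0\le0$, write $w^\xi=w(\cdot+\xi)$ and $W=w^\xi-w$. Then $W(0)=0$ and
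$$W_\tau-\Delta W+[\beta(x,w^\xi)-\beta(x,w)]=(f^\xi-f)-[\beta(x+\xi',w^\xi)-\beta(x,w^\xi)] .$$
Both terms on the right are $O(|\xi|)$ in $L^1((0,T)\times B(x_i,3\rho))$. Indeed, $f$ has bounded variation in $(-1,T)\times B(x_i,4\rho)$, and $\Lambda_1,\Lambda_2$ have finite perimeter.

Let $\varphi(x)\ge0$ be smooth, supported in $\bigcup_iB(x_i,3\rho)$ and equal to $1$ on $\bigcup_iB(x_i,5\rho/2)$. Multiply the equation by $\varphi\operatorname{sgn}W$. Kato's inequality and the monotonicity of $\beta$ give
$$\int_Q\varphi\,|\beta(x,w^\xi)-\beta(x,w)|\le\int_Q|W||\Delta\varphi|+C|\xi|\le C'|\xi| ,$$
because $w\in W^{1,1}$. Consequently $\beta(x+\xi',w^\xi)-\beta(x,w)$ is $O(|\xi|)$ in $L^1(Q)$. This proves the lemma. ∎

We complete the proof of Theorem 3.1. In the original time variable, let $A=\{s=-1\}$. This set has finite perimeter and lies at distance at least $\rho/2$ from the sources. For $u\in U$ and $k>4/\rho$, the states $y^u$ and $y^u_k$ are nonnegative. On $A$ they are bounded by a constant $M>0$ independent of $u$ and $k$. Each of these states $y$ therefore satisfies
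$$|y-M\chi_A|=sy+M\chi_A .$$
By (2.2),
$$I(u)=\text{const}-\sum_{i=1}^n\int_0^Tu_i(t)p(t,x_i)\,dt .$$
Since $p(t,x_i)=0$ for $t\le T-\delta$, assertion i) follows.

For large $k$ the same formula holds for $I_k$, with $p(t,x_i)$ replaced by $\int_\Omega p(t,x)\eta_k(x-x_i)dx$. For $t\le T-\delta$ this integral equals
$$c_k=\int\Big(\frac{|x|^2}{2N}+\rho\,\nu\cdot x\Big)\eta_k(x)\,dx .$$
The polynomial in brackets takes both signs in every neighbourhood of $0$. So we may choose $\eta_k$ with $(-1)^kc_k>0$. On $(0,T-\delta)$ every optimal control then has $u^*_{ki}=L_{2i}$ for large even $k$ and $u^*_{ki}=L_{1i}$ for large odd $k$. This proves ii). ∎

**Corollary 3.1.** *Let $N\ge2$, $L_{1i}\ge0$ for all $i$, $0\le y_0\in L^\infty(\Omega)$, $0<\sigma\le1$ and $1\le q<\infty$. Problem (P) has a unique solution for every $\tilde y\in W^{\sigma,q}(Q)\cap L^\infty(Q)$ if and only if $\sigma q\ge1$.*

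**Proof.** If $\sigma q\ge1$, such targets have no jumps and satisfy (2.5), so Theorem 2.1 applies. For the set $A$ of Theorem 3.1 we have $\|\chi_A(\cdot+\xi)-\chi_A\|_{L^q}^q\le C|\xi|$. Hence $\chi_A\in W^{\sigma,q}(Q)$ whenever $\sigma q<1$. ∎

The threshold $\sigma q=1$ is the one at which integer-valued Sobolev functions are forced to be constant (see [4]). Lemma 2.1 is an adaptation of that fact.

**Remark.** By (2.2), its analogue for $(P_k)$ and the equicontinuity of the solutions of (2.1) with $|s|\le1$, we have $I_k\to I$ uniformly on $U$. So every sequence of optimal controls $u_k^*$ is a minimizing sequence for (P), and the two limits of costs in [2], Theorem 3.1 hold for every target. The remaining assertion of that theorem, the weak star convergence of $u^*_k$, holds under the hypotheses of our Theorem 2.1, since every cluster point is optimal. By Theorem 3.1 ii) it fails for general targets.

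**4. A one-dimensional case.** If $N=1$, the temperature of a point source is bounded, and the proof of Lemma 2.2 does not apply. The tests in [2] use one source at the midpoint of an interval, zero initial data and a positive lower bound. In this situation the corner of the state at the source can take the place of the singularity.

**Theorem 4.1.** *Let $\Omega=(-a,a)$, $n=1$, $x_1=0$, $y_0=0$ and $L_{11}>0$. Then (P) has exactly one optimal control for every $\tilde y\in C^1(\overline Q)$.*

**Proof.** We keep the notation $u,v,r,h,s$ of Section 2. Now $r$ and $h$ are continuous on $\overline Q$, so (2.6) holds everywhere. We put $D_\pm=\{h\ne0,\ \pm r>0\}$, including points of the line $x=0$. The function $h(t)$ is even and analytic on $(0,a)$, so it either vanishes identically or is nonzero a.e.

Suppose that $v\ne0$, and let $t_0<T$ be the largest time such that $h=0$ on $[0,t_0]\times\Omega$. By Lemma 2.3 ii), we reach a contradiction once we find $t_1\in(t_0,T)$ such that $\Sigma=(t_0,t_1)\times\Omega$ does not meet one of the sets $D_\pm$.

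On the boundary of a component of $\Sigma\cap\{h\ne0\}$, the function $h$ vanishes for $t<t_1$. By the maximum principle it cannot solve the homogeneous heat equation in that component. Therefore

(4.1) *each component of $\Sigma\cap\{h\neq0\}$ contains the points $(t,0)$ for a set of times of positive measure on which $v\ne0$.*

In particular each component is symmetric in $x$. It lies in $D_+$ or in $D_-$. Hence the even part $\bar r(t,x)=(r(t,x)+r(t,-x))/2$ is positive on $\Sigma\cap D_+$.

If $r(t,0)\ne0$ on some interval $(t_0,t_1)$, then (4.1) gives what we need. This is the case when $r(t_0,0)\ne0$. It is also the case when $t_0=0$ and $r(0,0)=0$, because then $\tilde y(t,0)=O(t)$, whereas $y^u(t,0)\ge c\sqrt t$ for small $t$, with $c>0$.

There remains the case $t_0>0$, $r(t_0,0)=0$. Let $\Gamma$ be the Gaussian kernel on $\mathbf R$. Near $x=0$, the state $y^u$ differs from $\int_0^t\Gamma(t-\tau,x)u(\tau)d\tau$ by an even function with bounded second derivative in $x$. For $x>0$,
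$$\int_0^t\Gamma_x(t-\tau,x)u(\tau)\,d\tau\le L_{11}\int_0^t\Gamma_x(\tau,x)\,d\tau=-L_{11}\int_x^\infty\Gamma(t,x')\,dx' .$$
As $x\to0$, the right side tends to $-L_{11}/2$, uniformly for $t\ge t_0$. The $x$-derivative of the even part of $\tilde y$ tends uniformly to $0$. So there is $d\in(0,a)$ such that
$$\bar r_x<0\quad\text{on }[t_0,T]\times(0,d].$$
Then $\bar r(t_0,d)<0$, and we choose $t_1$ such that $\bar r(t,d)<0$ on $[t_0,t_1]$. By (4.1), $\Sigma\cap D_+\subset\{|x|<d\}$.

Consider the open set $J=\{t\in(t_0,t_1);\ (t,0)\in D_-\}$. For $t\in J$ and $|x|\le d$ we have $\bar r(t,x)\le r(t,0)<0$. Thus $D_+$ does not meet $J\times\Omega$. Since $h(t)\ne0$ a.e. for $t\in J$, we get $s=-1$ a.e. in $J\times\Omega$. Lemma 2.3 i) gives $v=0$ a.e. in $J$, and then (4.1) shows that $\Sigma\cap D_-$ is empty. ∎

**Observations.** i) The proof of Theorem 2.1 can be applied successively on the intervals of a finite partition of $(0,T)$. The target may therefore change abruptly at finitely many instants, provided it has no jumps between them.

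ii) If the condition $L_{1i}\ge0$ is dropped from Theorem 2.1, the proof still shows that at most one optimal control has all its components nonnegative. We do not know whether a continuous target can have two optimal controls when impulses of both signs are allowed, or when $N=1$ outside the setting of Theorem 4.1.

**REFERENCES**

1. Aniţa, S. – *Optimal control of parameter distributed systems with impulses*, Appl. Math. Optim. 29 (1994), 93–107.
2. Aniţa, S., Moroşanu, C. – *Approximation of an optimal control problem with distributed impulses*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a Mat. 39 (1993), f. 2.
3. Barnard, R.C., Clason, C. – *L¹ penalization of volumetric dose objectives in optimal control of PDEs*, arXiv:1607.01655.
4. Bourgain, J., Brezis, H., Mironescu, P. – *Lifting in Sobolev spaces*, J. Anal. Math. 80 (2000), 37–86.
5. Brezis, H., Friedman, A. – *Estimates on the support of solutions of parabolic variational inequalities*, Illinois J. Math. 20 (1976), 82–97.
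6. Brezis, H., Kinderlehrer, D. – *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J. 23 (1974), 831–844.
7. Fernández-Cara, E., Zuazua, E. – *Null and approximate controllability for weakly blowing up semilinear heat equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire 17 (2000), 583–616.
8. Gugat, M., Schuster, M., Zuazua, E. – *The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms*, arXiv:2006.07051.
9. Khavinson, D., McCarthy, J.E., Shapiro, H.S. – *Best approximation in the mean by analytic and harmonic functions*, Indiana Univ. Math. J. 49 (2000), 1481–1513; arXiv:math/9908154.
10. Pinkus, A. – *On L¹-Approximation*, Cambridge Tracts in Mathematics 93, Cambridge University Press, 1989.
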